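\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm, right=3cm, top=2cm, bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\begin{center}
  \Large\textbf{Fully efficient designs of nearly minimal size for $K$-factor two-level models with interactions on a restricted design region}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We ask how many different settings are needed to retain the efficiency of the $2^K$ full factorial design when the number of factors at the higher level is bounded from both sides. For the model with first-order interactions the answer is $K^2$, up to a power of $\log K$, on every symmetrically restricted region on which full efficiency is possible at all. This matches the number of parameters and improves on the bound of order $K^4$ from Carath\'eodory's theorem. For interactions of up to $q$ factors and arbitrary bounds which admit full efficiency we obtain irregular fractions, without replications, with $K^q$ runs up to a power of $\log K$, if the bounds are relaxed by $o(\sqrt K)$. Thus orthogonal arrays of nearly the size of Rao's bound fit into asymptotically the narrowest possible range of row sums.
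\end{abstract}

\section{Introduction}
In rule based item generation a test item is described by the subset of $K$ rules which enter its construction. Items with very few or very many rules are of little use for calibration, so the number of active rules has to stay between a lower bound $L$ and an upper bound $U$. At the same time every item has to be produced and administered. A good design should therefore be efficient and should also consist of few different items.

The first requirement has been studied by \citet{FHS} for main effects and by \citet{FS} for first-order interactions. In the latter case, with $U=K-L$, the restriction causes no loss of efficiency if and only if $L$ does not exceed a threshold $B_K$ close to $(K-\sqrt{3K})/2$. The optimal designs found there are invariant under permutations of the rules and use exponentially many items. Freise and Schwabe point out that smaller supports are desirable, and they propose their results as a starting point for finding irregular fractions. This raises the question whether a restriction which costs nothing in efficiency has to be paid for by a much larger number of items.

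For interactions of up to $q$ factors the number of parameters has order $K^q$. The upper bounds known to us are of two kinds. The first kind respects the region but loses in the exponent. Carath\'eodory's theorem yields approximate designs with $O(K^{2q})$ support points, and \citet{KLP} replace an orbit by an equally weighted subset of size $K^{O(q)}$. Existence results on narrow regions \citep{Bazzi,BHLV} and reductions of the number of orbits \citep{DILV} do not lower this exponent. A similar gap occurs for spherical designs \citep{Dillon}. The second kind has the right size but needs a wider region. Cosets of dual BCH codes are regular fractions with $O(K^q)$ runs, for which Weil's bound guarantees row sums within $\pm2q\sqrt K$ when $K$ is a power of two \citep[see][]{Tiet,Bazzi,BOS}. If exact optimality is given up, spectral sparsification \citep{BSS} provides efficiency $1-\varepsilon$ with $O(K^q/\varepsilon^2)$ points.

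We show that the right exponent and the right region can be attained together. For first-order interactions $K^2(\log K)^{O(1)}$ items suffice for every $L\le B_K$, including the threshold itself (Theorem~\ref{thm:support} and Corollary~\ref{cor:support}). For every $q$ there are fully efficient fractions with $K^q(\log K)^{O(q)}$ runs on asymptotically the narrowest possible regions (Theorem~\ref{thm:fraction}). In the symmetric case their row sums lie within $\pm(R_q+o(1))\sqrt K$, where $R_q<2\sqrt q$ is the best possible constant.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:subcubes} introduces the small subcubes from which the designs are assembled, and Section~\ref{sec:trades} describes the exchange between subcubes which is needed at the threshold. The main results are stated in Section~\ref{sec:designs}, and open problems are collected in Section~\ref{sec:discussion}. Proofs and a table of constants are given in the appendices.

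\section{Model Description, Information and Strength}
\label{sec:model}
A setting is a vector $\bm x\in\{-1,+1\}^K$, and $d(\bm x)$ counts its entries equal to $+1$. The design region $\cX_{L,U}=\{\bm x;\ L\le d(\bm x)\le U\}$ is a union of orbits $\cO_k=\{\bm x;\ d(\bm x)=k\}$. We work with the standardized sum
\[
  Z(\bm x)=K^{-1/2}\sum_{n=1}^K x_n\,,\qquad\text{which equals } z_k=(2k-K)/\sqrt K\text{ on }\cO_k\,.
\]
For $T\subseteq\{1,\ldots,K\}$ write $x^T=\prod_{n\in T}x_n$. The observations are uncorrelated and homoscedastic, and the regression function is $\bm f(\bm x)=(x^T)_{|T|\le q}$ of dimension $p=\sum_{j\le q}\binom Kj$. First-order interactions correspond to $q=2$.

An approximate design $\xi$ is a probability measure on the design region, with information matrix $\mathbf M(\xi)=\sum_{\bm x}\xi(\bm x)\bm f(\bm x)\bm f(\bm x)^\top$. It is exact with $N$ runs if its weights are multiples of $1/N$. A \emph{fraction} is an exact design without replications. Since $\mathbf M(\xi)$ has trace $p$, its determinant is at most $1$, with equality only for $\mathbf M(\xi)=\mathbf I_p$. Such designs are called \emph{fully efficient}. They are $D$-, $A$- and $E$-optimal. By a rank argument they have at least $p$ support points, which for orthogonal arrays is the bound of \citet{Rao}.

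A design has \emph{strength} $t$ if $x^T$ has mean zero for $1\le|T|\le t$. Equivalently, all polynomials of degree at most $t$ have the same mean as under the full factorial design. Full efficiency is the same as strength $2q$.

We will use the classical BCH construction \citep[see][]{HSS}. Let $m=\lceil\log_2K\rceil$, and label the factors by distinct elements $v_1,\ldots,v_K$ of the field $\mathbb F_{2^m}$, in which a basis over $\mathbb F_2$ is fixed. Let $\cC_q$ be the space of functions $\mathbb F_{2^m}\to\mathbb F_2$ spanned by the constant $1$ and the coordinates of $v,v^3,\ldots,v^{2q-1}$. Then $|\cC_q|\le2(2K)^q$, and the characters $\gamma_T(c)=\prod_{n\in T}(-1)^{c(v_n)}$ satisfy
\begin{equation}\label{eq:bch}
  \sum_{c\in\cC_q}\gamma_T(c)=0\qquad\text{for }1\le|T|\le2q\,.
\end{equation}
Indeed, otherwise the power sums $\sum_{n\in T}v_n^j$ would vanish for all $0\le j<2q$, which Vandermonde's determinant excludes.

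\section{General Structure of Subcubes}
\label{sec:subcubes}
From now on $K$ is large, and the symbols $O$ and $o$ refer to $K\to\infty$. They may depend on quantities declared as fixed, but are uniform in everything else.

Let $b\in\{m^{30},m^{30}+1\}$ have the parity of $K$. Split the factors into \emph{cells} $J_1,\ldots,J_b$ of odd sizes which differ from $K/b$ by at most two. The first $\lfloor b/2\rfloor$ cells form the \emph{first half}, the others the \emph{second half}. Every $\bm y\in\{-1,+1\}^K$ generates a \emph{subcube}
\[
  \cQ(\bm y)=\bigl\{\bm x;\ x_n=\epsilon_iy_n\text{ for }n\in J_i,\ \bm\epsilon\in\{-1,+1\}^b\bigr\}\,,
\]
in which the factors of a cell are switched together, as in group screening. On this subcube
\[
  Z=\sum_{i=1}^ba_i\epsilon_i\qquad\text{with}\qquad a_i=K^{-1/2}\sum_{n\in J_i}y_n\,.
\]
We write $\E$ for the mean over the subcube and $\E_k$ for the mean over its intersection with $\cO_k$. Let $\cP_t$ be the span of the monomials $\epsilon^I$, $|I|\le t$, with norm $\|P\|=(\E P^2)^{1/2}$, and let $\cP_t=\{0\}$ for $t<0$. Linear functionals on $\cP_t$ carry the dual norm. A polynomial of degree at most $t$ in $\bm x$ restricts to an element of $\cP_t$.

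A subcube is called \emph{typical} if
\begin{enumerate}
\item[(T1)] $\max_i|a_i|\le m/\sqrt b$,
\item[(T2)] the sum of the $a_i^2$ over each half differs from $1/2$ by at most $1/m$,
\item[(T3)] $\sum_i\sin^2(\tau a_i)\ge m^2$ for $\sqrt b/m\le\tau\le\pi\sqrt K/2$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
  If $\bm y$ is uniformly distributed, then $\cQ(\bm y)$ is typical with probability $1-O(e^{-m^2/4})$.
\end{lemma}

Although a subcube has small dimension, it meets all orbits near the center. The moments on these intersections are governed by the monic Hermite polynomials $H_l$ of the standard normal distribution.

\begin{lemma}\label{lem:moments}
  Fix $t$ and $A$. A typical subcube meets every orbit with $|z_k|\le A$, and
  \[
    \sum_{|I|\le t}\bigl(\E_k\epsilon^I-a^IH_{|I|}(z_k)\bigr)^2=o(1)\,,\qquad\text{where }a^I=\prod_{i\in I}a_i\,.
  \]
\end{lemma}

Because $\sum_{|I|\le t}(a^I)^2=O(1)$, the functional $\E_k$ has bounded norm on $\cP_t$. For the same reason
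\begin{equation}\label{eq:close}
  \Bigl\|\E-\sum_j\nu_j\E_{k_j}\Bigr\|=o(1)\quad\text{on }\cP_t
\end{equation}
whenever the measure with weights $\nu_j$ at $z_{k_j}\in[-A,A]$ has moments up to order $t$ which converge to the standard normal ones. The next lemma tells when such a small error can be removed by adjusting the weights.

\begin{lemma}\label{lem:represent}
  Fix $t$, $r$, $A$ and $\eta>0$. Let $z_{k_1},\ldots,z_{k_r}\in[-A,A]$ have mutual distances at least $\eta$, and put $W(z)=\prod_j(z-z_{k_j})$. On a typical subcube every linear functional $\Lambda$ on $\cP_t$ which vanishes on $W(Z)\cP_{t-r}$ can be written as
  \[
    \Lambda(P)=\sum_{j=1}^r\E_{k_j}(\psi P)
  \]
  with a function $\psi$ satisfying $\max|\psi|=O(\|\Lambda\|)$.
\end{lemma}

The proof combines two known ideas: duality together with hypercontractivity, as used by \citet{AH} for designs on random supports, and the representation of functions on an orbit by harmonic polynomials \citep[see][]{FM}.

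\section{Trades for First-Order Interactions}
\label{sec:trades}
For $r>t$ the condition on $\Lambda$ in Lemma~\ref{lem:represent} is void, and the subcubes can be treated one at a time. This is no longer possible at the threshold. Suppose that $K$ is even and $(K-2L)^2=3K-2$. Then $Z^2(z_L^2-Z^2)$ is nonnegative on $\cX_{L,K-L}$ and has mean zero under the full factorial design, so only three orbits can be used. The mean of this polynomial over a single subcube fluctuates with $\sum_ia_i^2$. Where it is negative, the subcube cannot be replaced by admissible points.

We therefore let the subcubes exchange moments. The exchange is a trade in the sense of \citet{HL}, with real weights: it changes the moments of the parts and leaves those of the whole design unchanged.

\begin{lemma}\label{lem:trade}
  Let $V$ and $W$ be monic cubic polynomials with coefficients bounded by a fixed constant. Assume that $V(Z)$ and $ZV(Z)$ have mean zero under the full factorial design. Then there are $O(K^2m^{10})$ typical subcubes $\cQ_\kappa$, and on the space $\cP_4$ of each of them a functional $\Delta_\kappa$ of norm $o(1)$, such that
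  \begin{enumerate}
  \item[(i)] the average of the uniform designs on the $\cQ_\kappa$ has strength $4$,
  \item[(ii)] $\sum_\kappa\Delta_\kappa(P)=0$ for every polynomial $P$ in $\bm x$ of degree at most $4$,
  \item[(iii)] $\Delta_\kappa(W(Z)F)=\E(V(Z)F)$ on every $\cQ_\kappa$ for all $F\in\cP_1$.
  \end{enumerate}
\end{lemma}

This is the main step. Two subcubes which agree on one half can exchange moments directly. Since $\cC_2$ consists of quadratic functions, its generators can be built up one monomial at a time. A factor $O(m^{10})$ of additional subcubes then suffices to compose the whole trade from direct exchanges.

\section{Optimal Designs}
\label{sec:designs}
We begin with first-order interactions, where no relaxation of the region is needed.

\begin{theorem}\label{thm:support}
  Let $q=2$. For every $A$ there is a constant $C$ such that the following holds for all $K\ge2$. If a union of orbits $\cO_k$ with $|2k-K|\le A\sqrt K$ supports a fully efficient design, then it supports a fully efficient design with rational weights and at most $CK^2(\log K)^{130}$ support points.
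\end{theorem}

Put $B_K=(K-\sqrt{3K-2})/2$ for $K$ even and $B_K=(K-\sqrt{3K})/2$ for $K$ odd. By Theorem~1 of \citet{FS} the region $\cX_{L,K-L}$ supports a fully efficient design for $q=2$ if $L\le B_K$. They also show that there is none for $L>B_K$. For $L=\lfloor B_K\rfloor$ we have $K-2L\le4\sqrt K$, and the regions grow as $L$ decreases. Hence Theorem~\ref{thm:support} with $A=4$ covers the entire fully efficient range.

\begin{corollary}\label{cor:support}
  For first-order interactions, $K\ge2$ and every integer $0\le L\le B_K$, the smallest number of support points of a $D$-optimal design on $\cX_{L,K-L}$ lies between $1+K(K+1)/2$ and $CK^2(\log K)^{130}$, where $C$ is an absolute constant.
\end{corollary}

As the weights are rational, these designs become exact when the items are suitably replicated. In general they cannot be regular fractions. At the threshold considered in Section~\ref{sec:trades} the function $x_1\sum_nx_n/(K-2L)$ takes integer values on the support and has mean $1/(K-2L)$. So $K-2L$ divides the number of runs, which excludes all regular fractions for $K=34$ and $L=12$, for example.

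The second result concerns all orders of interaction and all bounds, and it dispenses with replications.

\begin{theorem}\label{thm:fraction}
  For every $q\ge1$ and $\delta>0$ there is $K_0$ such that the following holds for $K\ge K_0$ and all $L,U$. If $\cX_{L,U}$ supports a fully efficient approximate design, then $\cX_{L-\delta\sqrt K,\,U+\delta\sqrt K}$ contains a fully efficient fraction with at most $K^q(\log K)^{302q}$ runs.
\end{theorem}

For symmetric bounds the critical width can be made explicit. Let $R_q$ be the largest zero of $H_{q+1}$. Some values are listed in Table~\ref{tab:constants}.

\begin{corollary}\label{cor:fraction}
  Fix $q\ge1$ and $\delta>0$, and let $K$ be large. If $K-2L\ge(R_q+\delta)\sqrt K$, then $\cX_{L,K-L}$ contains a fully efficient fraction with at most $K^q(\log K)^{302q}$ runs. If $K-2L\le(R_q-\delta)\sqrt K$, then it supports no fully efficient design of any size.
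\end{corollary}

One-sided bounds are related to the covering radius, that is, the largest Hamming distance of a setting from the fraction. For fixed strength $2q$ the bound of \citet{Tiet} states that this radius is at most $K/2-(R_{q-1}+o(1))\sqrt K/2$. It is asymptotically attained at nearly minimal size.

\begin{corollary}\label{cor:radius}
  For fixed $q\ge1$ there are fractions of strength $2q$ with at most $K^q(\log K)^{302q}$ runs and covering radius $K/2-(R_{q-1}+o(1))\sqrt K/2$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}
The results identify the growth exponent of the number of items, and it is the same as on the unrestricted region. They are asymptotic existence statements. We have not tried to optimize the powers of $\log K$, and the bounds are of no use for the small numbers of rules tabulated by \citet{FS}.

Several questions remain open. We do not know whether the logarithmic factors can be removed, whether equal weights are possible in Theorem~\ref{thm:support}, or whether that theorem extends to $q\ge3$. For $L>B_K$ the optimal information matrix differs from the identity, and the present method, which starts from an orthogonal array, does not apply.

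\section*{Appendix A: Proofs}
We use the hypercontractive inequality \citep[Theorem~9.21]{OD}: a polynomial $P$ of degree at most $t$ in independent uniform signs satisfies
\begin{equation}\label{eq:bonami}
  (\E|P|^s)^{1/s}\le(s-1)^{t/2}(\E|P|^2)^{1/2}\,,\qquad s\ge2\,.
\end{equation}
By Minkowski's inequality this also holds for $P$ with values in a Euclidean space. With $s=4$ it gives $\|PF\|=O(\|P\|\,\|F\|)$ for polynomials of bounded degree.

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
  By Hoeffding's inequality (T1) fails with probability at most $2be^{-m^2/3}$. The variables $ba_i^2$ are independent, have uniformly subexponential tails and have mean $1+O(b/K)$. So by Bernstein's inequality (T2) fails with probability $O(e^{-m^2})$.

  The expectation of $\sin^2(\tau a_i)$ is $\frac12\bigl(1-\cos^{|J_i|}(2\tau/\sqrt K)\bigr)$. As $|J_i|$ is odd, it increases on $[0,\pi\sqrt K/2]$, and at $\tau=\sqrt b/m$ it equals $(1+o(1))/m^2$. For each $\tau$ in the range of (T3) the sum therefore has mean at least $b/(2m^2)$. By Hoeffding's inequality it is below $b/(4m^2)$ with probability at most $\exp(-b/(8m^4))$. Its derivative in $\tau$ is bounded by $\sum_i|a_i|\le\sqrt K$. A union bound over a grid with spacing $K^{-1/2}$, which has $O(K)$ points, completes the proof.
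\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
  Since $\sqrt K(Z-z_k)$ is an even integer,
  \begin{equation}\label{eq:fourier}
    \pi\sqrt K\,\E\bigl(\epsilon^I1_{\{Z=z_k\}}\bigr)=\int_{|\tau|\le\pi\sqrt K/2}e^{-\mathrm i\tau z_k}\varphi_I(\tau)\,d\tau\,,
  \end{equation}
  where $\varphi_I(\tau)=\prod_{i\in I}\mathrm i\sin(\tau a_i)\prod_{i\notin I}\cos(\tau a_i)$. We have
  \[
    \sum_{|I|\le t}|\varphi_I(\tau)|^2\le2^t\prod_i\bigl(\cos^2(\tau a_i)+\tfrac12\sin^2(\tau a_i)\bigr)
    \le2^t\exp\Bigl(-\tfrac12\sum_i\sin^2(\tau a_i)\Bigr)\,.
  \]
  For $|\tau|\le\sqrt b/m$ this is at most $2^te^{-\tau^2/5}$, by (T1), (T2) and $\sin^2u\ge u^2/2$ for $|u|\le1$. By (T3) the remaining range contributes $O(\sqrt Ke^{-m^2/4})=o(1)$ to the Euclidean norm of the vector \eqref{eq:fourier}, indexed by $|I|\le t$.

  For bounded $\tau$ conditions (T1) and (T2) give $\varphi_I(\tau)=(1+o(1))(\mathrm i\tau)^{|I|}a^Ie^{-\tau^2/2}$ uniformly in $|I|\le t$. Hence the vector \eqref{eq:fourier} has Euclidean distance $o(1)$ from the vector with entries
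  \[
    a^I\int_{\mathbb R}(\mathrm i\tau)^{|I|}e^{-\mathrm i\tau z_k-\tau^2/2}\,d\tau=\sqrt{2\pi}\,e^{-z_k^2/2}a^IH_{|I|}(z_k)\,.
  \]
  The entry for $I=\emptyset$ is bounded away from zero. Dividing by it proves the assertion.
\end{proof}

For Lemmas~\ref{lem:represent} and~\ref{lem:trade} we need an expansion in powers of $Z$. Consider any cube with coordinates $\epsilon_i$ and a function $Z=\sum_ia_i\epsilon_i$ with $\sum_ia_i^2\le2$ and $\max_i|a_i|=o(1)$. Let $I_0$ be a set of coordinates with $\sum_{i\in I_0}a_i^2\ge1/3$. Put $\partial=\sum_{i\in I_0}a_i\partial_i$, where $\partial_i$ is the partial derivative of a multilinear polynomial. This operator is bounded on $\cP_t$, because $\sum_i\|\partial_iP\|^2\le t\|P\|^2$.

\begin{lemma}\label{lem:expansion}
  Fix $t$. Every $P\in\cP_t$ has a unique expansion $P=\sum_{j=0}^tZ^jh_j$ with $h_j\in\cP_{t-j}$ and $\partial h_j=0$. It satisfies $\|h_j\|=O(\|P\|)$.
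\end{lemma}
\begin{proof}
  Put $Z_0=\sum_{i\in I_0}a_i\epsilon_i$. Multiplication by $Z-Z_0$ commutes with $\partial$, is bounded and raises the degree by at most one. The binomial theorem therefore gives a bounded bijection between expansions in $Z_0$ and expansions in $Z$, and it suffices to treat $Z_0$.

  Multiplication by $Z_0$ equals $\partial+\partial^*$, where the adjoint $\partial^*$ raises the degree by one. For $i\ne j$ the operators $\partial_i$ and $\partial_j^*$ commute, while $\partial_i\partial_i^*-\partial_i^*\partial_i$ multiplies $\epsilon^I$ by $-1$ if $i\in I$ and by $+1$ otherwise. Thus for $F\in\cP_t$
  \[
    \|\partial^*F\|^2\ge\|\partial F\|^2+\bigl(\tfrac13-2t\max_ia_i^2\bigr)\|F\|^2\ge\tfrac14\|F\|^2\,.
  \]
  Decompose the homogeneous part of degree $t$ of $P$ orthogonally as $h+\partial^*F$, with $\partial h=0$ and $F$ homogeneous of degree $t-1$. Then $\|h\|\le\|P\|$, $\|F\|\le2\|P\|$ and $P-h-Z_0F\in\cP_{t-1}$. Existence and the bound follow by induction on $t$.

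  For uniqueness suppose $h_0+Z_0F=0$ with $\partial h_0=0$ and $F\in\cP_{t-1}$. If $F$ had a nonzero top homogeneous part $\tilde F$, then $\partial^*\tilde F\ne0$ would be a homogeneous part of $-h_0$. It would lie in both the kernel of $\partial$ and the range of $\partial^*$, which is impossible. So $F=h_0=0$, and induction applies again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:represent}]
  Take $I_0=\{1,\ldots,b\}$. For $F$ of bounded degree Lemma~\ref{lem:moments} says
  \[
    \E_kF=\sum_{l\ge0}H_l(z_k)\,\E(\partial^lF)/l!+o(\|F\|)\,.
  \]
  Let $h\in\cP_t$ with $\partial h=0$ and $\|h\|=1$. From $\partial_i(h^2)=2h\,\partial_ih-2\epsilon_i(\partial_ih)^2$ and \eqref{eq:bonami} we get
  \[
    \|\partial(h^2)\|\le2\max_i|a_i|\sum_i\|(\partial_ih)^2\|=o(1)\,.
  \]
  Hence $\E_kh^2=1+o(1)$. Moreover $\E_kh^4=O(\|h^4\|)=O(1)$. By H\"older's inequality $\E_kh^2\le(\E_k|h|)^{2/3}(\E_kh^4)^{1/3}$, and so
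  \begin{equation}\label{eq:l1}
    \|h\|=O(\E_k|h|)\qquad\text{for all }h\in\cP_t\text{ with }\partial h=0\,.
  \end{equation}

  Now expand $P\in\cP_t$ by Lemma~\ref{lem:expansion}, and divide $\tilde P(z)=\sum_jz^jh_j$ by $W(z)$ as a polynomial in the indeterminate $z$. At $z=Z$ the quotient becomes some $F\in\cP_{t-r}$. The remainder is the Lagrange interpolant of the values $\tilde P(z_{k_j})$, and the nodes are separated. Thus $\|P-W(Z)F\|=O(\sum_j\|\tilde P(z_{k_j})\|)$. Each $\tilde P(z_{k_j})$ is annihilated by $\partial$ and coincides with $P$ on $\cO_{k_j}$. By \eqref{eq:l1},
  \[
    |\Lambda(P)|=|\Lambda(P-W(Z)F)|=O\Bigl(\|\Lambda\|\sum_j\E_{k_j}|P|\Bigr)\,.
  \]
  The Hahn--Banach theorem in $L^1$ of the measure $\sum_j\E_{k_j}$ yields $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
  \emph{Step 1: the subcubes.} Let $\ell_1,\ldots,\ell_m$ be the coordinates of $v\in\mathbb F_{2^m}$, and let $e_1,\ldots,e_m$ be those of $v^3$. As $v^3=v\cdot v^2$ and squaring is linear, each $e_j$ is a sum of at most $m^2$ products $\ell\ell'$ of two coordinates, not necessarily distinct. Fix an order of the terms in each sum. Let $\cG$ consist of all partial sums, including $0$, and of all functions obtained by adding one or two coordinates to a partial sum. Then $|\cG|=O(m^5)$.

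  Let $\bm\omega\in\{-1,+1\}^K$ be uniformly distributed. For $\kappa=(c,g,g')\in\cC_2\times\cG\times\cG$ put $\cQ_\kappa=\cQ(\bm y^\kappa)$, where
  \[
    y_n^\kappa=\begin{cases}\omega_n(-1)^{(c+g)(v_n)}&\text{in the first half,}\\ \omega_n(-1)^{(c+g')(v_n)}&\text{in the second half.}\end{cases}
  \]
  There are $O(K^2m^{10})$ indices $\kappa$. Averaging over $c$ gives (i) by \eqref{eq:bch}. By Lemma~\ref{lem:typical} all $\cQ_\kappa$ are typical with probability $1-o(1)$.

  A \emph{star of the first kind} is the set of all indices with a given value of $c+g$. A \emph{star of the second kind} is the set of all indices with a given value of $c+g'$. Within a star the vectors $\bm y^\kappa$ agree on the corresponding half.

  An \emph{array} $\sigma$ assigns to each $\kappa$ a functional $\sigma_\kappa$ on the space $\cP_1$ of $\cQ_\kappa$. We identify $\sigma_\kappa$ with the vector in $\mathbb R^{b+1}$ of its values at $\epsilon_0=1,\epsilon_1,\ldots,\epsilon_b$. The array is \emph{balanced} on a star if $\sum\sigma_\kappa(F)=0$ for every affine function $F$ of $\bm x$, where the sum runs over the star. Explicitly, $\sum\sigma_{\kappa,0}=0$ and $\sum\sigma_{\kappa,i}\,y_n^\kappa=0$ for all $i\ge1$ and $n\in J_i$. This condition does not depend on $\bm\omega$.

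  The \emph{cost} of $\sigma$ is the minimum of $\max_\kappa|\sigma'_\kappa|+\max_\kappa|\sigma''_\kappa|$ over all decompositions $\sigma=\sigma'+\sigma''$, where $\sigma'$ is balanced on all stars of the first kind and $\sigma''$ on all stars of the second kind. It is infinite if there is no such decomposition. The cost is subadditive and absolutely homogeneous.

  \emph{Step 2: elementary arrays.} Fix $T$ and $i$ such that either $|T|=2$ and $i=0$, or $|T|=3$ and $i\ge1$. Let $[g,g']$ be the array whose $i$-th entry at $(c,g,g')$ is $\gamma_T(c)$ for every $c\in\cC_2$, and which is zero elsewhere. We claim that
  \begin{equation}\label{eq:cost}
    [g,g']\text{ has cost }O(m^2)\text{ for all }g,g'\in\cG\,.
  \end{equation}
  By symmetry we may assume that $i=0$ or that $J_i$ belongs to the first half. Write $\sim$ between two arrays whose difference has cost $O(1)$. Whenever all labels belong to $\cG$,
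  \begin{align}
    [g+e,g']&\sim\gamma_T(e)\,[g,g'']\qquad\text{for }e\in\cC_2\,,\label{eq:shift}\\
    2\,[g+\ell\ell',0]&\sim[g,0]+[g+\ell,0]+[g+\ell',0]-[g+\ell+\ell',0]\,.\label{eq:gate}
  \end{align}
  For \eqref{eq:shift} note that $(c,g+e,g')$ and $(c+e,g,g'')$ lie in the same star of the first kind, and that the corresponding entries $\gamma_T(c)$ and $\gamma_T(e)\gamma_T(c+e)$ are equal. In \eqref{eq:gate} the five indices belonging to one $c$ lie in the same star of the second kind. There the difference is balanced because of the identity
  \begin{equation}\label{eq:and}
    2(-1)^{\ell\ell'}=1+(-1)^\ell+(-1)^{\ell'}-(-1)^{\ell+\ell'}\,.
  \end{equation}

  Let $|T|=2$. For $i=0$ relation \eqref{eq:shift} also holds with the halves interchanged. Taking $e=0$ in both versions gives $[g,g']\sim[0,0]$ for all $g,g'$. Some coordinate $\ell$ separates the two labels $v_n$, $n\in T$, and then \eqref{eq:shift} gives $[\ell,0]\sim-[0,0]$. Hence $[0,0]\sim0$, which proves \eqref{eq:cost}.

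  Let $|T|=3$, say $T=\{1,2,3\}$, and put $v^*=v_1+v_2+v_3$. For linear $e$ we have $\gamma_T(e)=(-1)^{e(v^*)}$. If $g$ and $g+\ell\ell'$ are consecutive partial sums, then \eqref{eq:gate}, \eqref{eq:shift} and the identity \eqref{eq:and} at $v^*$ give
  \[
    [g+\ell\ell',0]\sim(-1)^{\ell(v^*)\ell'(v^*)}[g,0]\,.
  \]
  We add up at most $m^2$ such relations and use \eqref{eq:shift} once more. This shows that
  \begin{equation}\label{eq:chain}
    [g,g']-(-1)^{g(v^*)}[0,0]\text{ has cost }O(m^2)\text{ for all }g,g'\in\cG\,.
  \end{equation}
  On the other hand
  \[
    v_1^3+v_2^3+v_3^3+(v^*)^3=(v_1+v_2)(v_1+v_3)(v_2+v_3)\ne0\,,
  \]
  so $\gamma_T(e_j)=-(-1)^{e_j(v^*)}$ for some $j$. By \eqref{eq:shift} we get $[e_j,0]\sim-(-1)^{e_j(v^*)}[0,0]$, with the sign opposite to that in \eqref{eq:chain}. Hence $[0,0]$ has cost $O(m^2)$, and \eqref{eq:cost} follows from \eqref{eq:chain}.

  \emph{Step 3: decomposition of the right-hand side of (iii).} Let $\rho$ be the array given by $\rho_\kappa(F)=\E(V(Z)F)$ on $\cQ_\kappa$. By symmetry and the assumption on $V$,
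  \[
    V(Z)=\sum_{|T|\in\{2,3\}}\beta_{|T|}\,x^T\qquad\text{with}\qquad\beta_l^2\binom Kl=O(1)\,.
  \]
  On $\cQ_\kappa$ the monomial $x^T$ equals $\pm\omega^T\gamma_T(c)\epsilon^I$. Here $I$ is the set of cells which meet $T$ in an odd number of factors, and the sign depends only on $T,g,g'$. The monomial contributes to $\rho$ only if $|I|\le1$, that is, if two elements of $T$ share a cell. These sets form a proportion $O(1/b)$ of the pairs and of the triples. Summing over them we obtain
  \[
    \rho=\sum_T\beta_{|T|}\,\omega^T\rho(T)\,,\qquad\rho(T)=\sum_{g,g'}\pm[g,g']\,,\qquad\sum_T\beta_{|T|}^2=O(1/b)\,,
  \]
  where the elementary arrays belong to $T$ and to the index $i$ with $\epsilon_i=\epsilon^I$.

  The array $\rho(T)$ does not depend on $\bm\omega$, and it has cost $O(m^{12})$ by \eqref{eq:cost}. Fix a decomposition of this cost for each $T$, independently of $\bm\omega$, and insert it. This gives $\rho=\sigma'+\sigma''$, with $\sigma'$ and $\sigma''$ balanced on the stars of the first and of the second kind, respectively.

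  Each $\sigma'_\kappa$ and each $\sigma''_\kappa$ is a vector-valued polynomial of degree at most $3$ in $\bm\omega$. As the $\omega^T$ are orthonormal, its mean square length is $O(m^{24}/b)=O(m^{-6})$. By \eqref{eq:bonami} its $L^m$-norm is $O(m^{-3/2})$. Its length exceeds $16$ times this norm with probability at most $16^{-m}\le K^{-4}$. By a union bound we can fix $\bm\omega$ such that all subcubes are typical and all $\sigma'_\kappa$, $\sigma''_\kappa$ have norm $O(m^{-3/2})$.

  \emph{Step 4: lifting to degree four.} Write $W(z)=z^3+wz^2+\cdots$. On $\cQ_\kappa$ apply Lemma~\ref{lem:expansion} with $I_0$ equal to the first half, and put
  \[
    \cD'P=h_3+(Z-w)h_4\qquad\text{for }P=\sum_jZ^jh_j\in\cP_4\,.
  \]
  This is a bounded linear map from $\cP_4$ to $\cP_1$. It forms the quotient on division by $W$, so uniqueness of the expansion gives $\cD'(W(Z)F)=F$ for $F\in\cP_1$. Define $\cD''$ in the same way from the second half, and set
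  \[
    \Delta_\kappa(P)=\sigma'_\kappa(\cD'P)+\sigma''_\kappa(\cD''P)\,.
  \]
  Then $\|\Delta_\kappa\|=o(1)$, and (iii) holds.

  It remains to verify (ii). Fix a star of the first kind. All its subcubes lie in one larger cube, whose coordinates are the common $\epsilon_i$ of the first half and the individual $x_n$ of the second half. Lemma~\ref{lem:expansion} applies to this cube with the same operator $\partial$. Restriction to $\cQ_\kappa$ commutes with $\partial$ and does not raise degrees. By uniqueness it carries the expansion of $P$ on the larger cube into the expansion on $\cQ_\kappa$. Therefore the functions $\cD'P$ on the subcubes of the star are restrictions of a single affine function of $\bm x$. Since $\sigma'$ is balanced, the terms $\sigma'_\kappa(\cD'P)$ sum to zero over the star, and hence over all $\kappa$. The same argument applies to $\sigma''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
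  Bounded values of $K$ are covered by the constant $C$. It thus suffices to show that every sequence of instances with $K\to\infty$ has a subsequence along which $O(K^2m^{130})$ points are enough.

  Under the given design the first four moments of $Z$ are those of the full factorial design, namely $0$, $1$, $0$ and $3-2/K$. By Carath\'eodory's theorem they are reproduced by probability weights $\nu_1,\ldots,\nu_r$ on $r\le5$ of the given orbits $\cO_{k_1},\ldots,\cO_{k_r}$. Write $\zeta_j=z_{k_j}$. Pass to a subsequence along which $r$ is constant and all $\nu_j$ and $\zeta_j$ converge. The limit measure has standard normal moments up to order four, so it has at least three atoms. We may therefore assume that $\zeta_1,\zeta_2,\zeta_3$ have distinct limits and that $\nu_1,\nu_2,\nu_3$ have positive limits. Put
  \[
    W(z)=\prod_{j\le3}(z-\zeta_j)\,,\qquad V(z)=W(z)-\sum_{j>3}\nu_jW(\zeta_j)(z^2+\zeta_jz)\,.
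  \]
  Under the full factorial design $W(Z)$ has mean $\sum_{j>3}\nu_jW(\zeta_j)$, and $ZW(Z)$ has mean $\sum_{j>3}\nu_j\zeta_jW(\zeta_j)$. Hence $V(Z)$ and $ZV(Z)$ have mean zero, and Lemma~\ref{lem:trade} applies. Fix one of its subcubes $\cQ_\kappa$.

  We first treat the orbits with $j>3$. The functional $F\mapsto\E((Z^2+\zeta_jZ)F)-\E_{k_j}F$ on $\cP_1$ vanishes at $Z-\zeta_j$, because $\E Z=\E Z^3=0$. Its values at $1$ and $\epsilon_i$ are $\sum_ia_i^2-1$ and $\zeta_ja_i-\E_{k_j}\epsilon_i$, so its norm is $o(1)$ by (T2) and Lemma~\ref{lem:moments}. Apply Lemma~\ref{lem:represent} with one orbit and degree one. It gives $\psi_j=o(1)$ such that the nonnegative measure $\lambda_j(P)=\E_{k_j}((1+\psi_j)P)$ satisfies
  \begin{equation}\label{eq:extra}
    \lambda_j(W(Z)F)=W(\zeta_j)\,\E\bigl((Z^2+\zeta_jZ)F\bigr)\qquad\text{for }F\in\cP_1\,.
  \end{equation}
  Since $\E_{k_j}P^2=O(\|P\|^2)$ for $P\in\cP_4$, we also have $\|\lambda_j-\E_{k_j}\|=o(1)$ on $\cP_4$.

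  Now consider on $\cP_4$ the functional
  \[
    \Lambda=\E-\Delta_\kappa-\sum_{j\le3}\nu_j\E_{k_j}-\sum_{j>3}\nu_j\lambda_j\,.
  \]
  It has norm $o(1)$ by \eqref{eq:close}. It vanishes on $W(Z)\cP_1$ by \eqref{eq:extra}, Lemma~\ref{lem:trade}(iii) and the definition of $V$. Lemma~\ref{lem:represent} with three orbits and degree four gives $\psi=o(1)$ such that
  \[
    \E P-\Delta_\kappa(P)=\sum_{j\le3}\E_{k_j}\bigl((\nu_j+\psi)P\bigr)+\sum_{j>3}\nu_j\lambda_j(P)\qquad\text{for }P\in\cP_4\,.
  \]
  For large $K$ the right-hand side is integration against a nonnegative measure on the given orbits. By Carath\'eodory's theorem this measure can be replaced by one on at most $\dim\cP_4=O(m^{120})$ of its support points.

  Average these measures over $\kappa$. By Lemma~\ref{lem:trade}(i) and (ii) the result is a probability measure of strength $4$, and it has $O(K^2m^{130})$ support points. Finally, the designs of strength $4$ on this support form a nonempty rational polytope, which has a rational vertex.
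\end{proof}

For Theorem~\ref{thm:fraction} the weights have to be rounded. The next lemma corrects the rounding errors inside a Hamming ball, in the spirit of the local decodability used by \citet{KLP}.

\begin{lemma}\label{lem:round}
  Let $s=\sum_{j\le t}\binom bj$ and $M=2^ts^5$. If a subset of $\{-1,+1\}^b$ supports a design of strength $t$, then there is an exact design of strength $t$ with $M$ runs, each within Hamming distance $t$ of that subset.
\end{lemma}
\begin{proof}
  By Carath\'eodory's theorem we may assume that the design has at most $s$ support points. One of them has weight at least $1/s$. Identify each point of the cube with the set $X$ of coordinates in which it differs from this one. Switch a set of at most $t$ coordinates, chosen uniformly and independently of the design point. This preserves the strength. The resulting design $\xi$ has at most $s^2$ support points, and $\xi(X)\ge s^{-2}$ for $|X|\le t$.

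  Strength $t$ means that the sets $X\supseteq I$ have total weight $2^{-|I|}$ whenever $|I|\le t$. Start with $\lfloor M\xi(X)\rfloor$ runs at $X$. The defects $u_I=M2^{-|I|}-\sum_{X\supseteq I}\lfloor M\xi(X)\rfloor$ are integers in $[0,s^2]$. At each $X$ with $|X|\le t$ add
  \[
    \sum_{I\supseteq X,\ |I|\le t}(-1)^{|I\setminus X|}u_I
  \]
  runs. By M\"obius inversion this removes all defects. The corrections have modulus at most $s^3\le\lfloor M\xi(X)\rfloor$, so all multiplicities remain nonnegative.
\end{proof}

\begin{lemma}\label{lem:limit}
  Fix $q\ge1$ and $\delta>0$. Along a sequence $K\to\infty$ let $\mu_K$ be probability measures on $[\alpha_K,\beta_K]$ whose moments up to order $2q$ converge to those of a standard normal variable $G$. Then for all large $K$ in the sequence there is a fraction of strength $2q$, with at most $K^q(\log K)^{302q}$ runs, on which $\alpha_K-\delta\le Z\le\beta_K+\delta$.
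\end{lemma}
\begin{proof}
  Arguing along subsequences we may assume that $\alpha_K\to\alpha$ and $\beta_K\to\beta$, possibly infinite, and that $\mu_K\to\mu$ weakly. The limit $\mu$ has normal moments up to order $2q-1$, hence at least $q$ support points. Put $\mathcal I=(\alpha-\delta/2,\beta+\delta/2)$.

  Let $P\ne0$ be a univariate polynomial of degree at most $2q$ which is nonnegative on $\mathcal I$. Then the mean of $P(G)$ is $\lim\int P\,d\mu_K\ge\int P\,d\mu\ge0$. If it were zero, $P$ would have $q$ double zeros. It would then be a nonzero multiple of a square and could not have mean zero. So the mean is positive for all such $P$.

  By the separation theorem the normal moment vector is therefore interior to the convex cone generated by the vectors $(1,z,\ldots,z^{2q})$, $z\in\mathcal I$. It stays in the cone when small positive multiples of $2q+1$ different generators are subtracted. Hence there are distinct points $\zeta_1,\ldots,\zeta_r\in\mathcal I$ with $r>2q$, and positive weights $\nu_j$, which reproduce the normal moments up to order $2q$. They do not depend on $K$.

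  The following construction works for every large $K$. Choose $k_j$ with $z_{k_j}\to\zeta_j$. By Lemma~\ref{lem:typical} there is $\bm\omega$ such that the subcubes generated by $(\omega_n(-1)^{c(v_n)})_n$, $c\in\cC_q$, are all typical. On each of them apply Lemma~\ref{lem:represent} with $t=2q<r$ to the functional in \eqref{eq:close}. This gives $\E P=\sum_j\E_{k_j}((\nu_j+\psi)P)$ on $\cP_{2q}$ with $\psi=o(1)$, which is a design of strength $2q$ in the coordinates $\bm\epsilon$. Lemma~\ref{lem:round} turns it into an exact design with $M=O(m^{300q})$ runs, and by (T1) this changes $Z$ only by $o(1)$. The union over $c$ has strength $2q$ by \eqref{eq:bch}. It has $O(K^qm^{300q})$ runs, and on each run $Z$ is within $o(1)$ of some $\zeta_j$.

  To remove replications, carry out this construction with $K-K_1$ factors, where $K_1=(q+1)m$. On the other $K_1$ factors take a regular fraction of strength $2q$ with $O(m^q)$ runs, as provided by \eqref{eq:bch}. Since $2^{K_1}\ge K^{q+1}$, it has more cosets than the first design has runs. Assign a different coset to each run, and combine the run with all elements of its coset. This preserves the strength, makes all runs distinct and changes $Z$ by $o(1)$. The total size is $O(K^qm^{301q})$. For large $K$ both the size and the values of $Z$ satisfy the asserted bounds.
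\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
  Suppose there were counterexamples with $K\to\infty$. Let $\mu_K$ be the distribution of $Z$ under a fully efficient design on $\cX_{L,U}$. It is supported on $[z_L,z_U]$. Its moments up to order $2q$ are those of a standardized binomial distribution and converge to the normal ones. Lemma~\ref{lem:limit} gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fraction} and~\ref{cor:radius}]
  The Gauss--Hermite rule on the $q+1$ zeros of $H_{q+1}$ has positive weights and normal moments up to order $2q+1$. Taking it as $\mu_K$ in Lemma~\ref{lem:limit} proves the first part of Corollary~\ref{cor:fraction}.

  For the second part we may assume $\delta\le R_q$. Consider $P(z)=((R_q-\delta)^2-z^2)\prod(z-\zeta)^2$, where $\zeta$ runs over the $q-1$ inner zeros of $H_{q+1}$. This polynomial has degree $2q$, and $P(Z)\ge0$ on the region. By the quadrature rule $P(G)$ has negative mean. For large $K$ the same is true of $P(Z)$ under every design of strength $2q$, so no such design is supported on the region.

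  The Gauss--Hermite rule with $q$ nodes is supported on $[-R_{q-1},R_{q-1}]$. It is exact up to order $2q-1$, and its moment of order $2q$ falls short by the mean of $H_q(G)^2$, which is $q!$. Mix it with an atom of weight $q!\,K^{-2q}$ at the point $K$. Then Lemma~\ref{lem:limit} yields fractions on which $Z\ge-R_{q-1}-\delta$, for every fixed $\delta>0$. Their distance from $(-1,\ldots,-1)^\top$ is at least $K/2-(R_{q-1}+\delta)\sqrt K/2$. Together with Tiet\"av\"ainen's bound this proves Corollary~\ref{cor:radius}.
\end{proof}

\section*{Appendix B: Tables}
\begin{table}[ht]
  \centering
  \caption{Widths $(K-2L)/\sqrt K$ for fully efficient fractions with $K^{q+o(1)}$ runs: the sharp asymptotic constant of Corollary~\ref{cor:fraction} and the guarantee from Weil's bound}
  \label{tab:constants}
  \begin{tabular}{lrrrrrr}
    \hline
    $q$ & 1 & 2 & 3 & 4 & 5 & 6\\
    \hline
    $R_q$ & 1.000 & 1.732 & 2.334 & 2.857 & 3.324 & 3.750\\
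    Weil's bound, $K=2^m$ & 2 & 4 & 6 & 8 & 10 & 12\\
    \hline
  \end{tabular}
\end{table}

\end{document}
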